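\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Entanglement capacity of translation-invariant gapped ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The capacity of entanglement is the variance of the modular Hamiltonian, and its limiting value is known for the major ensembles of random states. We determine the asymptotic capacity of every translation-invariant gapped ground state of a finite-range spin Hamiltonian on $\ZZ^D$, $D\geq2$, when the subsystem is a dilated convex polytope with rational facet normals. The capacity per unit boundary area converges, and the limit is given by a variational formula involving local entanglement rates. On the scale of the square root of the area, the centered entanglement spectrum converges to a Gaussian law with this limit as its variance. Entropy and capacity therefore fix the single-copy entanglement cost and distillable entanglement to second order. The limit may vanish, but it is strictly positive in two-dimensional charge-conserving systems of nonzero Hall conductance. The main step is to show that the modular Hamiltonian acts on the ground state approximately as a sum of commuting local terms along the boundary. No entropy area law, Markov property, or solvability is assumed.
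\end{abstract}

\noindent{\it Keywords}: quantum entanglement, entanglement capacity, entanglement spectrum, gapped ground states, central limit theorem, Hall conductance

\section{Introduction}
Entanglement entropy locates the entanglement spectrum of a bipartite state, and the capacity of entanglement measures its width. Yao and Qi~\cite{YQ} introduced the capacity as an analog of heat capacity that could tell topological phases apart. Its exact behavior is best understood for random states. Following partial results in~\cite{Boer,Okuyama}, Wei~\cite{Wei} computed the average capacity under the Hilbert-Schmidt and Bures-Hall ensembles. For a fixed dimension difference the averages tend to $\pi^2/3-11/4$ and $\pi^2/6-1$, so the capacity is negligible compared with the entropy. For fermionic Gaussian states it is extensive, and its limiting density has been proposed as an indicator of integrability~\cite{BNP}. These results raise three questions for interacting matter: whether a limiting capacity exists, how much of the spectrum it determines, and whether it detects a phase.

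For gapped ground states the expected answers come from the picture of Li and Haldane~\cite{LH}, in which the modular Hamiltonian resembles a local Hamiltonian on the boundary. The capacity should then be proportional to the area, as found in field theories~\cite{Boer}, and the spectrum should be Gaussian. For free fermions, the modular Hamiltonian is indeed a sum over independent modes~\cite{Peschel}. Holographic arguments instead assume that the R\'enyi entropies have a smooth leading term near index one, see for example~\cite{BM}. A gap alone, however, does not even imply an area law for indices below one~\cite{Kuwahara}. To our knowledge, the general rigorous results are upper bounds. Anshu, Harrow, and Soleimanifar~\cite{AHS} bounded the spread of the spectrum by the square root of the area, up to logarithms. The recent proof of the two-dimensional area law~\cite{OAI} contains an exponential moment estimate that bounds the capacity by a multiple of the area. These bounds give neither a limit of the capacity nor the shape of the spectrum.

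In this work we answer the three questions for translation-invariant gapped ground states with finite-range interactions in any dimension $D\geq2$, and for convex polytopes with rational facet normals. We prove that the capacity has a limiting density on each facet and derive a formula for it. We prove that the entanglement spectrum is asymptotically Gaussian, so that it is determined at the scale of its fluctuations by entropy and capacity. In two dimensions, we prove that a nonzero Hall conductance forces the density to be positive.

Section~\ref{sec:result} describes the setting and states these results as propositions~\ref{p1}--\ref{p3}, with their operational consequence in corollary~\ref{c}. The proofs occupy section~\ref{sec:proof}, and section~\ref{sec:con} discusses what remains open. The standard locality estimates that we use are collected in appendix~\ref{sec:app}.

\section{Problem formulation and main results}\label{sec:result}
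Place a spin $\mathbb{C}^d$ at each site of $\ZZ^D$, where $D\geq2$. The operators supported in a finite set $V$ form the algebra $\cA_V$ and are called local. Translation by $u\in\ZZ^D$ is denoted by $\tau_u$. The Hamiltonian is
\begin{equation}
H=\sum_{u\in\ZZ^D}h_u,\qquad h_u=\tau_u(h),
\end{equation}
where $h$ is Hermitian and supported in a finite set $Z\ni0$.

We consider a translation-invariant ground state $\av{x}=\av{\psi|x|\psi}$ of the infinite system, written in its GNS Hilbert space $\cH$. The dynamics on $\cH$ has a self-adjoint generator $\hat H$ with $\hat Hx\psi=[H,x]\psi$ for local $x$. The state is \emph{gapped} if
\begin{equation}\label{eq:gap}
\hat H\geq\gamma\left(1-|\psi\rangle\langle\psi|\right)
\end{equation}
for some $\gamma>0$. These are our standing assumptions. They cover limits of unique, uniformly gapped ground states on tori, and they allow topological order as in the toric code. We write $\bar x=x-\av{x}$ and $\Var(x)=\|\bar x\psi\|^2$. The operator $G$ is the inverse of $\hat H$ on $\psi^\perp$ and is zero on $\psi$.

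Let $\rho_V$ be the reduced density matrix of a finite set $V$, with eigenvalues $\lambda_i$. The modular Hamiltonian is $K_V=-\ln\rho_V$, set to zero on the kernel of $\rho_V$. The entropy and the capacity are
\begin{equation}
S(V)=\av{K_V},\qquad C(V)=\Var(K_V)=\sum_i\lambda_i\ln^2\lambda_i-S^2(V).
\end{equation}
They are the mean and variance of the random variable $\mathsf{K}_V$ that takes the value $-\ln\lambda_i$ with probability $\lambda_i$. By the entanglement spectrum we mean the law of $\mathsf{K}_V$.

The subsystems are
\begin{equation}\label{eq:A}
A_L=LP\cap\ZZ^D,\qquad P=\bigcap_F\left\{x\in\mathbb{R}^D:~n_F\cdot x\leq t_F\right\}.
\end{equation}
Here $P$ is a bounded convex polytope with nonempty interior, $F$ runs over its facets, and each normal $n_F$ is a primitive integer vector. The area of $F$ is $|F|$. Cubes are the simplest example.

For a primitive vector $n$, define the half-space and its boundary layer
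\begin{equation}
\Pi_n=\{u\in\ZZ^D:~n\cdot u\leq0\},\qquad\Lambda_n=\{u\in\ZZ^D:~n\cdot u=0\}.
\end{equation}
To a local Hermitian operator $y$ we attach the two numbers
\begin{equation}\label{eq:Gv}
\Gamma_n(y)=\lim_{V\uparrow\Pi_n}i\av{[K_V,y]},\qquad v_n(y)=\sum_{u\in\Lambda_n}\av{\bar y\,\tau_u(\bar y)}.
\end{equation}
The limit is taken over finite subsets of $\Pi_n$ ordered by inclusion, and it exists by lemma~\ref{l2} below. The number $\Gamma_n(y)$ is the initial rate at which $e^{ity}$ changes the entropy across the cut. The number $v_n(y)$ is the variance per site of the sum of translates of $y$ along the cut.

Our first result is the asymptotic capacity.

\begin{prop}\label{p1}
For a translation-invariant gapped ground state of a finite-range Hamiltonian on $\ZZ^D$, $D\geq2$, the quantity
\begin{equation}\label{eq:cn}
c(n)=\sup_y\left(\Gamma_n(y)-v_n(y)\right),
\end{equation}
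with $y$ running over local Hermitian operators, is finite and nonnegative. For the subsystems~\eqref{eq:A},
\begin{equation}\label{eq:cP}
\lim_{L\to\infty}\frac{C(A_L)}{L^{D-1}}=c_P,\qquad c_P=\sum_F\frac{|F|}{|n_F|}\,c(n_F).
\end{equation}
\end{prop}

Proposition~\ref{p1} is proved in section~\ref{sec:cap}. Optimizing the scale of $y$ turns~\eqref{eq:cn} into the supremum of $\Gamma_n^2(y)/4v_n(y)$ over $y$ with $v_n(y)>0$. It is known that the capacity bounds the entanglement rate of an arbitrary Hamiltonian~\cite{Bravyi,Shrimali}. The proposition shows that in a gapped ground state this bound is asymptotically attained by local Hamiltonians. In particular, $c(n)=0$ if and only if $\Gamma_n$ vanishes identically.

The second result shows that no further parameter is needed to describe the fluctuations.

\begin{prop}\label{p2}
Under the assumptions of proposition~\ref{p1}, as $L\to\infty$,
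\begin{equation}\label{eq:clt}
\frac{\mathsf{K}_{A_L}-S(A_L)}{L^{(D-1)/2}}\longrightarrow\mathcal{N}(0,c_P)
\end{equation}
in distribution, where $\mathcal{N}(0,0)$ is the point mass at zero.
\end{prop}

The proof is in section~\ref{sec:clt}. The degenerate case does occur, since stabilizer states have flat spectra. The third result gives a topological obstruction to it.

Let $D=2$, and suppose that a Hermitian on-site charge $q_x=\tau_x(q_0)$ is conserved, that is, $[h,\sum_{x\in Z}q_x]=0$. The current densities and the Hall conductance are given by the Kubo formula~\cite{NTW,KS}
\begin{equation}\label{eq:kubo}
j_\mu=\sum_{x\in Z}x_\mu\,i[h,q_x],\qquad\sigma_{\rm H}=2\,\mathrm{Im}\sum_{u\in\ZZ^2}\av{\psi|j_1G^2\tau_u(j_2)|\psi},
\end{equation}
up to a sign convention. The sum converges absolutely by appendix~\ref{sec:app}.

\begin{prop}\label{p3}
Under the assumptions of proposition~\ref{p1}, let $D=2$ and let a charge be conserved with $\sigma_{\rm H}\neq0$. Then $c(n)>0$ for every primitive vector $n$. Consequently, $C(A_L)$ grows linearly in $L$ and the Gaussian law~\eqref{eq:clt} is nondegenerate.
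\end{prop}

The proof is in section~\ref{sec:hall}. If the entropy of such a state obeys an area law, the ratio $C/S$ stays bounded away from zero, whereas it tends to zero for the random states of~\cite{Wei}.

\begin{remark}
The proofs of propositions~\ref{p1}--\ref{p3} also apply to lattice fermions when the interaction, the charge, the state, and the operators $y$ are even. Reduced density matrices are then even and commute with all operators outside their region. In~\eqref{eq:split} one expands in Majorana monomials, whose reordering produces only signs. The fermionic locality estimates are in~\cite{HK,NSY}.
\end{remark}

The limit law gives the capacity an operational meaning for one copy of the ground state. Consider local operations and classical communication (LOCC) between $A_L$ and its complement, and require a squared fidelity of at least $1-\delta$ with the target. Let $E^\delta_{\rm cost}$ be the logarithm of the smallest rank of a maximally entangled state from which $\psi$ can be prepared. Let $E^\delta_{\rm dist}$ be the logarithm of the largest such rank that can be obtained from $\psi$.

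\begin{coro}\label{c}
For spin systems under the assumptions of proposition~\ref{p1}, and fixed $0<\delta<1$,
\begin{align}
E^\delta_{\rm cost}&=S(A_L)+\sqrt{C(A_L)}\,\Phi^{-1}(1-\delta)+o\big(L^{(D-1)/2}\big),\label{eq:cost}\\
E^\delta_{\rm dist}&=S(A_L)-\sqrt{C(A_L)}\,\Phi^{-1}(1-\delta)+o\big(L^{(D-1)/2}\big),\label{eq:dist}
\end{align}
where $\Phi$ is the standard normal distribution function.
\end{coro}

The corollary is proved in section~\ref{sec:op}. Expansions of this form are known for many independent copies of a state~\cite{KH,DL}. Here the boundary area takes the place of the number of copies.

\section{Derivation of asymptotic capacity and spectrum}\label{sec:proof}
The gap bounds the variance of an operator by the energy that it creates. In section~\ref{sec:en} we show that, for modular Hamiltonians of nested sets, this energy is a sum of bounded boundary terms that converge as the sets grow. In section~\ref{sec:bd} we cancel almost all of these terms by subtracting modular Hamiltonians of small boxes. The remaining subsections derive the results listed in table~\ref{t}.

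\begin{table}[h]
\centering
\caption{Main results, under the assumptions of section~\ref{sec:result}}\label{t}
\medskip
\begin{tabular}{lll}
\hline\hline
quantity & asymptotic behavior & proof\\
\hline
capacity & $c_PL^{D-1}+o(L^{D-1})$ & section~\ref{sec:cap}\\
rescaled entanglement spectrum & $\mathcal{N}(0,c_P)$ & section~\ref{sec:clt}\\
capacity for $D=2$, $\sigma_{\rm H}\neq0$ & $c_P>0$ & section~\ref{sec:hall}\\
single-copy cost and distillation & \eqref{eq:cost}, \eqref{eq:dist} & section~\ref{sec:op}\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Energy of modular Hamiltonians}\label{sec:en}
For local Hermitian $x,y$, define the symmetric form
\begin{equation}
\cE(x,y)=\mathrm{Re}\av{x\psi|\hat H|y\psi}=\tfrac12\av{[x,[H,y]]}.
\end{equation}
The gap condition~\eqref{eq:gap} gives
\begin{equation}\label{eq:poin}
\gamma\Var(x)\leq\cE(x,x).
\end{equation}
For finite sets $V\subset U$ we have
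\begin{equation}\label{eq:e}
\cE(K_U,K_V)=\sum_ue_u(V,U),\qquad e_u(V,U)=\tfrac12\av{[K_U,[h_u,K_V]]}.
\end{equation}
If $u+Z$ misses $V$, the inner commutator vanishes. If $u+Z\subset U$, the expectation vanishes because $K_U$ commutes with $\rho_U$. Hence
\begin{equation}\label{eq:van}
e_u(V,U)=0\quad\text{unless $u+Z$ meets both $V$ and the complement of $U$.}
\end{equation}

We study these terms through the entire function
\begin{equation}\label{eq:Xi}
\Xi(z,w)=\av{\rho_U^{w}\rho_V^{z}\,y\,\rho_V^{-z}\rho_U^{-w}},
\end{equation}
where $y$ is local and all powers are zero on the kernel. Let $\pi_V$ be the support projection of $\rho_V$. Since $\pi_U\psi=\psi$ and $\pi_U\leq\pi_V$, each power $\rho^z$ in~\eqref{eq:Xi} may be replaced by $e^{-zK}$. Therefore
\begin{equation}\label{eq:der}
\partial_z\Xi(0,0)=-\av{[K_V,y]},\qquad\partial_z\partial_w\Xi(0,0)=\av{[K_U,[K_V,y]]}.
\end{equation}
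The next lemma is a two-region version of an interpolation estimate in~\cite{OAI}.

\begin{lemma}\label{l1}
Let $y$ be supported on $k$ sites and let $V\subset U$ be finite. Then $|\Xi(z,w)|\leq d^k\|y\|$ whenever $|\mathrm{Re}\,z|+|\mathrm{Re}\,w|\leq\frac12$. In particular,
\begin{equation}\label{eq:bd}
|\av{[K_V,y]}|\leq4d^k\|y\|,\qquad|\av{[K_U,[K_V,y]]}|\leq16d^k\|y\|.
\end{equation}
\end{lemma}

\begin{proof}
Expand $y$ in the $d^{2k}$ products of single-site Weyl unitaries. The squared moduli of the coefficients sum to at most $\|y\|^2$. For any set $W$ this gives
\begin{equation}\label{eq:split}
y=\sum_lb_la_l,\qquad\sum_l\|a_l\|\|b_l\|\leq d^k\|y\|,
\end{equation}
with $a_l$ supported in $W$ and $b_l$ outside $W$.

Suppose that $W$ is finite and that the unit vector $\varphi$ has marginal $\rho$ on $W$. For $a\in\cA_W$ and $s=\mathrm{Re}\,z\in[0,\frac12]$, H\"older's inequality for Schatten norms gives
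\[
\|\rho^za\rho^{-z}\varphi\|=\|\rho^sa\rho^{1/2-s}\|_2\leq\|a\|.
\]
For $s\in[-\frac12,0]$ the same bound applies to the adjoint of $\rho^za\rho^{-z}$. Thus, for $b$ outside $W$,
\begin{equation}\label{eq:one}
|\av{\varphi|b\,\rho^za\rho^{-z}|\varphi}|\leq\|a\|\|b\|,\qquad|\mathrm{Re}\,z|\leq\tfrac12.
\end{equation}

If $w$ is imaginary, the vector $\varphi=\rho_U^{-w}\psi$ has marginal $\rho_U$ on $U$, and hence $\rho_V$ on $V$. Then~\eqref{eq:split} and~\eqref{eq:one} with $W=V$ prove the claim for $|\mathrm{Re}\,z|\leq\frac12$. If $z$ is imaginary, take $W=U$ and $\varphi=\psi$, and apply~\eqref{eq:one} to $\rho_V^za_l\rho_V^{-z}\in\cA_U$, whose norm is at most $\|a_l\|$. This proves the claim for $|\mathrm{Re}\,w|\leq\frac12$.

The function $\Xi$ is a finite combination of exponentials $e^{\alpha z+\beta w}$ with real $\alpha,\beta$. By the three-lines theorem, the set of real parts at which the bound holds for all imaginary parts is convex. It therefore contains the stated region. Cauchy's estimate on $|z|,|w|\leq\frac14$ gives~\eqref{eq:bd}.
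\end{proof}

It follows that
\begin{equation}\label{eq:B}
|e_u(V,U)|\leq B,\qquad B=8d^{|Z|}\|h\|.
\end{equation}
Together with~\eqref{eq:poin}--\eqref{eq:van}, this recovers the upper bound $C(A_L)=O(L^{D-1})$. To go further we need the individual terms to converge. The resolvent comparison used for this goes back to Petz~\cite{Petz}, see also~\cite{CV}.

\begin{lemma}\label{l2}
Let $\Pi\subset\ZZ^D$ and let $y$ be local. Both quantities in~\eqref{eq:der} converge as $V\uparrow\Pi$, uniformly over finite $U$ with $V\subset U\subset\Pi$. The limits depend only on $\Pi$ and $y$.
\end{lemma}

\begin{proof}
The map $x\psi\mapsto x\rho_V^{1/2}$ embeds $\cA_V\psi$ isometrically into the Hilbert-Schmidt matrices. On this space the modular operator $\Delta_Vx\psi=\rho_Vx\rho_V^{-1}\psi$ is nonnegative and satisfies
\[
\Delta_V^zx\psi=\rho_V^zx\rho_V^{-z}\psi,\qquad\av{x\psi|\Delta_V|x\psi}=\av{x\pi_Vx^\dagger}.
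\]
As $\pi_U\leq\pi_V$, the quadratic form of $\Delta_U$ restricted to $\cA_V\psi$ is at most that of $\Delta_V$.

Fix a local $a$ supported in $\Pi$ and a number $t>0$. For $V$ containing the support of $a$, put
\[
\eta_V=(\Delta_V+t)^{-1}a\psi,\qquad g_V=\av{a\psi|\eta_V}\leq\|a\|^2/t.
\]
Then
\begin{align*}
t\|\eta_U-\eta_V\|^2&\leq\av{\eta_U-\eta_V|\Delta_U+t|\eta_U-\eta_V}\\
&=g_U-2g_V+\av{\eta_V|\Delta_U+t|\eta_V}\leq g_U-g_V.
\end{align*}
Thus $g_V$ is increasing and bounded, and $\eta_V$ converges as $V\uparrow\Pi$. For $\mathrm{Re}\,z=\frac14$,
\[
\Delta_V^za\psi=\frac{\sin\pi z}{\pi}\int_0^\infty t^{z-1}\Delta_V(\Delta_V+t)^{-1}a\psi\dd t .
\]
The integrand equals $t^{z-1}(a\psi-t\eta_V)$. Its norm is at most $t^{-3/4}\min(1,t^{-1/2})\|a\|$, because $\|\Delta_V^{1/2}a\psi\|\leq\|a\|$. By dominated convergence, $\Delta_V^za\psi$ converges as $V\uparrow\Pi$.

Now use~\eqref{eq:split} with $W=\Pi$. For $V$ large enough,
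\[
\Xi(z,w)=\sum_l\av{b_l^\dagger\psi|\Delta_U^w\Delta_V^za_l\psi}.
\]
Let $\mathrm{Re}\,z=\frac14$ and $\mathrm{Re}\,w=0$. Since $\Delta_U^w$ is a contraction, $\Delta_U^w\Delta_V^za_l\psi$ differs from $\Delta_U^{z+w}a_l\psi$ by a vector that tends to zero, and $\Delta_U^{z+w}a_l\psi$ converges. Hence $\Xi(z,w)$ has the same limit along every sequence of pairs $V\subset U$ exhausting $\Pi$.

These points $(z,w)$ form a translate of $i\mathbb{R}^2$, which is a set of uniqueness for holomorphic functions on $|\mathrm{Re}\,z|+|\mathrm{Re}\,w|<\frac12$. By lemma~\ref{l1} and Montel's theorem, $\Xi$ converges locally uniformly on this domain. Its derivatives at the origin converge as well.
\end{proof}

\subsection{Reduction to a boundary Hamiltonian}\label{sec:bd}
Write $A=A_L$ and $N=L^{D-1}$. The outermost layer of $A$ at the facet $F$ is
\[
T_F=\{b\in A:~n_F\cdot b=\lfloor Lt_F\rfloor\}.
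\]
Let $T_F(r)$ consist of its sites at distance greater than $r$ from the hyperplanes of all other facets of $LP$. The lattice $\Lambda_{n_F}$ has covolume $|n_F|$, so for fixed $r$,
\begin{equation}\label{eq:count}
|T_F(r)|=\mu_FN+O_r(L^{D-2}),\qquad\mu_F=|F|/|n_F|.
\end{equation}
Convexity enters through the following fact:
\begin{equation}\label{eq:conv}
\text{for $b\in T_F(r)$, $\ A\subset b+\Pi_{n_F}$, and the two sets agree within distance $r$ of $b$.}
\end{equation}

\begin{lemma}\label{l3}
For every $\epsilon>0$ there are an integer $p$, a number $r$, and local Hermitian operators $x_F$ such that the following holds for all large $L$. For each $F$, choose any coset $s_F$ of $p\Lambda_{n_F}$ in the lattice hyperplane containing $T_F$, and put
\begin{equation}\label{eq:X}
X=\sum_F\ \sum_{b\in T_F(r)\cap s_F}\tau_b(x_F).
\end{equation}
Then the summands have disjoint supports contained in $A$, and
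\begin{equation}\label{eq:app}
\Var(K_A-X)\leq\epsilon N.
\end{equation}
\end{lemma}

The modular Hamiltonian of a box attached to a facet reproduces the fluctuations across that facet, but it adds comparable fluctuations from its other faces. We remove these by averaging over $M$ nested boxes. The common face keeps weight one. Each other face has weight $1/M$, so these faces have total energy of relative size $1/M$. Nested regions with small weights are also used in~\cite{OAI}, and the approximation is in the spirit of Varadhan's non-gradient method~\cite{Varadhan}.

\begin{proof}
For each $F$, choose a basis of $\ZZ^D$ in which the last coordinate is $u_D=n_F\cdot u$. Let $Q_F(\ell)$ be the lattice cube $[-\ell,\ell]^D$ in these coordinates. Fix an integer $R\geq1$ with $Z-Z\subset Q_F(R)$ for all $F$. For a large integer $M$, set $\ell_j=(M^2+j)R$ and
\begin{equation}
V_{F,j}=\Pi_{n_F}\cap Q_F(\ell_j),\qquad x_F=\frac1M\sum_{j=1}^MK_{V_{F,j}},\qquad p=2\ell_{M+1}+1.
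\end{equation}
Let $r$ be one plus the largest Euclidean diameter of the sets $Q_F(\ell_{M+1})$.

For each site $b$ occurring in~\eqref{eq:X}, we call $b+Q_F(\ell_{M+1})$ its cell and $V_{b,j}=b+V_{F,j}$, $1\leq j\leq M$, its boxes. Cells of the same facet are disjoint by the choice of $p$. Centers on different facets are more than $r-1$ apart, so their cells are disjoint too. The boxes lie in $A$ by~\eqref{eq:conv}. By translation invariance,
\[
K_A-X=\sum_V\alpha_VK_V,\qquad\alpha_A=1,\quad\alpha_{V_{b,j}}=-1/M.
\]

If $u+Z$ meets a box, it lies in the cell of that box. Therefore $\cE(K_V,K_W)=0$ for boxes $V,W$ of different cells. All other pairs of sets are nested, and~\eqref{eq:e}--\eqref{eq:van} give
\begin{equation}\label{eq:Eu}
\cE(K_A-X,K_A-X)=\sum_uE_u,\qquad E_u=\sum_{V,W}\alpha_V\alpha_W\,e_u(V\cap W,V\cup W).
\end{equation}
Here $V,W$ run over $A$ and, if $u+Z$ meets a box, the $M$ boxes of that cell. By~\eqref{eq:B}, $|E_u|\leq4B$. If $u+Z$ misses $A$, then $E_u=0$. We divide the other terms into three classes. Constants in $O(\cdot)$ are independent of $M$, $L$, and the cosets unless indicated.

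\emph{Terms inside $A$.} Suppose that $u+Z\subset A$. Pairs involving $A$ contribute nothing by~\eqref{eq:van}. If $u+Z$ meets $V_{b,j}$, it is contained in every larger box of the cell, because $A\subset b+\Pi_{n_F}$. So only pairs $V=W$ contribute, each with weight $M^{-2}$. The boundary of each of the $M$ boxes is crossed by $O(p^{D-1})$ terms. This class contributes $O(p^{D-1}/M)$ per cell.

\emph{Central crossing terms.} Suppose that $u+Z$ meets both $A$ and its complement, that $u$ lies in the cell of $b$, and that $|u_k-b_k|\leq(M^2-M)R$ for all $k<D$. By~\eqref{eq:conv}, $|u_D-b_D|\leq R$. All $M+1$ sets in~\eqref{eq:Eu} are contained in $b+\Pi_{n_F}$, and all contain the part of this half-space in $u+Q_F(MR)$. After translating by $-u$, only finitely many half-spaces occur. Lemma~\ref{l2} with $y=h$ gives numbers $\delta_M\to0$, independent of $u$ and $L$, such that all the $e_u$ in $E_u$ lie within $\delta_M$ of one common value. The coefficients $\alpha_V$ sum to zero, so this value cancels and $|E_u|\leq4\delta_M$. There are $O(N)$ such terms.

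\emph{Remaining crossing terms.} Each cell contains $O(Mp^{D-2})$ of these. The cubes $b+Q_F(\ell_{M+1})$ with $b$ in the full coset $s_F$ tile a slab around the hyperplane of $T_F$. A crossing term outside all cells therefore lies within distance $O_M(1)$ of $LP$ and of two different facet hyperplanes. There are $O_M(L^{D-2})$ such terms.

For large $L$ there are $O(N/p^{D-1})$ cells, and $p\geq M^2$. Adding the three classes yields
\[
\cE(K_A-X,K_A-X)\leq O\!\left(M^{-1}+\delta_M\right)N+O_M(L^{D-2}).
\]
Taking first $M$ and then $L$ large, we obtain~\eqref{eq:app} from~\eqref{eq:poin}.
\end{proof}

\subsection{Asymptotic capacity}\label{sec:cap}
We turn to proposition~\ref{p1}. For a bounded Hermitian $Y$, expanding the square gives
\begin{equation}\label{eq:sq}
C(A)=i\av{[K_A,Y]}-\Var(Y)+\|(\bar K_A-i\bar Y)\psi\|^2.
\end{equation}
Fix $r$ and local Hermitian operators $y_F$, and take
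\begin{equation}\label{eq:Y}
Y=\sum_F\sum_{b\in T_F(r)}\tau_b(y_F).
\end{equation}
We claim that
\begin{equation}\label{eq:Ylim}
\frac{i\av{[K_A,Y]}}{N}\longrightarrow\sum_F\mu_F\Gamma_{n_F}(y_F),\qquad\frac{\Var(Y)}{N}\longrightarrow\sum_F\mu_Fv_{n_F}(y_F).
\end{equation}
Take $b\in T_F(r')$ with $r'$ large. By~\eqref{eq:conv} and lemma~\ref{l2}, $i\av{[K_A,\tau_b(y_F)]}$ is close to $\Gamma_{n_F}(y_F)$. By~\eqref{eq:clus}, $\av{\tau_b(\bar y_F)\bar Y}$ is close to $v_{n_F}(y_F)$. Both errors tend to zero as $r'\to\infty$, uniformly in $b$ and $L$. The other $O_{r'}(L^{D-2})$ sites make bounded contributions by~\eqref{eq:bd} and~\eqref{eq:clus}. With~\eqref{eq:count}, this proves~\eqref{eq:Ylim}.

Dropping the last term of~\eqref{eq:sq} and optimizing over the $y_F$ gives
\[
\liminf_{L\to\infty}C(A)/N\geq c_P.
\]
The choice $y=0$ shows that $c(n)\geq0$. Since $C(A)=O(N)$ and every primitive $n$ is a facet normal of some polytope~\eqref{eq:A}, each $c(n)$ is finite.

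For the upper bound, fix $\epsilon>0$ and average~\eqref{eq:X} over all choices of cosets. By convexity of the variance in the operator, the average
\[
X'=p^{1-D}\sum_F\sum_{b\in T_F(r)}\tau_b(x_F)
\]
also satisfies~\eqref{eq:app}. Let $y_F'=p^{1-D}I_0(x_F)$, where $I_0$ is the map in~\eqref{eq:filter}, and form $Y'$ from the $y_F'$ as in~\eqref{eq:Y}. Then $i\bar Y'\psi=\bar X'\psi$. By~\eqref{eq:schur} and~\eqref{eq:trunc}, the $y_F'$ have local Hermitian truncations $y_F$, independent of $L$, such that $\Var(Y-Y')\leq\epsilon N$. For this $Y$, the last term of~\eqref{eq:sq} is at most $4\epsilon N$. Hence, by~\eqref{eq:Ylim},
\[
\limsup_{L\to\infty}C(A)/N\leq c_P+4\epsilon.
\]
Letting $\epsilon\to0$ proves proposition~\ref{p1}.

\subsection{Gaussian entanglement spectrum}\label{sec:clt}
To prove proposition~\ref{p2}, fix $\epsilon>0$ and take $X$ from lemma~\ref{l3}. Write
\[
W=\bar X/\sqrt N=\sum_b\xi_b,\qquad\xi_b=\tau_b(\bar x_F)/\sqrt N.
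\]
The $O(N)$ operators $\xi_b$ commute, have mean zero, and have norm $O(N^{-1/2})$. We first show that $W$ is asymptotically Gaussian by the classical argument for weakly dependent fields~\cite{Bolthausen}.

Let $\ell=\ln^2L$. Let $W_b$ and $W_b'$ be the sums of the $\xi_{b'}$ with $|b'-b|\leq\ell$ and $|b'-b|\leq2\ell$, respectively. Both have norm $O(\ell^DN^{-1/2})$. Uniformly for bounded $t$, Taylor expansion gives
\[
\av{\xi_be^{itW}}=\av{\xi_be^{it(W-W_b)}}+it\av{\xi_bW_be^{it(W-W_b')}}+O(\ell^{2D}N^{-3/2}).
\]
In both expectations on the right, the exponential is supported at distance at least $\ell-O(1)$ from the factor before it. By~\eqref{eq:clus}, they factorize up to errors smaller than any power of $1/L$. The first is then negligible, since $\av{\xi_b}=0$. In the second we may replace $\av{\xi_bW_b}$ by $\av{\xi_bW}$, again by~\eqref{eq:clus}, and restore $W_b'$ in the exponent. With $\phi(t)=\av{e^{itW}}$, this gives
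\[
\av{\xi_be^{itW}}=it\av{\xi_bW}\phi(t)+O(\ell^{2D}N^{-3/2}).
\]
Summing over $b$, we find $\phi'(t)=-t\Var(W)\phi(t)+o(1)$. As $\Var(W)$ is bounded,
\begin{equation}\label{eq:phi}
\phi(t)=e^{-t^2\Var(W)/2}+o(1).
\end{equation}

The operators $K_A$ and $X$ need not commute, so we pass to the other side of the cut. Write $\cH=\cH_A\otimes\cH'$. The Schmidt decomposition of $\psi$ provides a Hermitian operator $\tilde K$ on $\cH'$ with $f(\tilde K)\psi=f(K_A)\psi$ for every function $f$. It commutes with $X\in\cA_A$. Therefore
\[
\left|\mathbb{E}\,e^{it(\mathsf{K}_A-S(A))/\sqrt N}-\phi(t)\right|\leq\frac{|t|}{\sqrt N}\big\|(\tilde K-S(A)-\bar X)\psi\big\|=|t|\sqrt{\frac{\Var(K_A-X)}{N}}\leq|t|\sqrt\epsilon.
\]
By~\eqref{eq:app}, the numbers $\sqrt{\Var(W)}$ and $\sqrt{C(A)/N}$ differ by at most $\sqrt\epsilon$. Combining these bounds with~\eqref{eq:phi} and proposition~\ref{p1} gives
\[
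\limsup_{L\to\infty}\left|\mathbb{E}\,e^{it(\mathsf{K}_A-S(A))/\sqrt N}-e^{-t^2c_P/2}\right|\leq2|t|\sqrt\epsilon.
\]
Since $\epsilon$ is arbitrary, L\'evy's continuity theorem proves proposition~\ref{p2}.

\subsection{Capacity of quantum Hall states}\label{sec:hall}
For proposition~\ref{p3} it suffices to find one local Hermitian $y$ with $\Gamma_n(y)\neq0$, because a small multiple of $\pm y$ then makes the expression in~\eqref{eq:cn} positive. We take a product of dressed charges on the two sides of the cut. This choice is suggested by the conjectured formula of Fan, Sahay, and Vishwanath~\cite{FSV}, and the dressing is the one used in~\cite{KS}. The following inequality converts the entanglement rate into an ordinary commutator.

\begin{lemma}\label{l4}
Let $a,a'\in\cA_V$ be Hermitian, and let $b,b'$ be local Hermitian operators supported outside $V$. Then
\begin{equation}\label{eq:l4}
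\left|\av{[K_V,ab']}+\av{[a,a']}\right|\leq8\,\|(a-b)\psi\|\,\|(a'-b')\psi\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi=\sum_is_i|i\rangle\otimes|\tilde\imath\rangle$ with $s_i=\sqrt{\lambda_i}$, including zero coefficients so that the $|i\rangle$ form a basis. Put $a_{ij}=\av{i|a|j}$ and $b_{ij}=\av{\tilde\jmath|b|\tilde\imath}$, and likewise for $a',b'$. The numbers $r_{ij}=a_{ij}s_j-s_ib_{ij}$ are components of $(a-b)\psi$, and Hermiticity gives
\[
r_{ij}+r_{ji}^*=(s_i+s_j)(a_{ij}-b_{ij}),\qquad r_{ij}-r_{ji}^*=(s_j-s_i)(a_{ij}+b_{ij}).
\]
Hence both arrays $(s_i+s_j)(a_{ij}-b_{ij})$ and $(s_i-s_j)a_{ij}$ have $\ell^2$ norm at most $2\|(a-b)\psi\|$. The same holds with primes.

Let $m_{ij}=s_is_j\ln(\lambda_i/\lambda_j)$, taken as zero if $s_is_j=0$. Then
\[
\av{[K_V,ab']}+\av{[a,a']}=\sum_{i,j}a_{ij}\left((\lambda_i-\lambda_j-m_{ij})a'_{ji}+m_{ij}(a'_{ji}-b'_{ji})\right).
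\]
The inequalities $0\leq1-t^2+2t\ln t\leq(1-t)^2$ for $0\leq t\leq1$ imply
\[
|\lambda_i-\lambda_j-m_{ij}|\leq(s_i-s_j)^2,\qquad|m_{ij}|\leq|s_i-s_j|(s_i+s_j).
\]
The Cauchy-Schwarz inequality now gives~\eqref{eq:l4}.
\end{proof}

Choose lattice coordinates in which $\Pi_n=\{u_2\leq0\}$. With $I_1$ from~\eqref{eq:filter}, define
\[
k_x=I_1(i[h,q_x]),\qquad\theta_\mu=\sum_{x\in Z}x_\mu k_x=I_1(j_\mu),\qquad\omega_{\mu\nu}=\sum_u\av{[\theta_\mu,\tau_u(\theta_\nu)]}.
\]
Translation invariance makes $\omega_{\mu\nu}$ antisymmetric, and $\omega_{12}=i\sigma_{\rm H}$ by~\eqref{eq:kubo}. In particular, the change of coordinates affects at most the sign of $\sigma_{\rm H}$.

For a real $f\in C_c^\infty(\mathbb{R}^2)$ and a large scale $\ell$, put
\[
Q=\sum_uf(u/\ell)\,\bar q_u,\qquad\Theta=\sum_u\sum_{x\in Z}\left(f\Big(\frac{u+x}{\ell}\Big)-f\Big(\frac u\ell\Big)\right)\tau_u(k_x).
\]
Charge conservation gives $\Theta=I_1(i[H,Q])$, and hence
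\begin{equation}\label{eq:QT}
\Theta\psi=Q\psi.
\end{equation}
Split $Q=Q_-+Q_+$ into its parts inside and outside $\Pi_n$. Split $\Theta=\Theta_-+\Theta_0+\Theta_+$ according to $u_2<-\sqrt\ell$, $|u_2|\leq\sqrt\ell$, and $u_2>\sqrt\ell$. The middle part has $O(\ell^{3/2})$ terms of mean zero with coefficients $O(1/\ell)$. By~\eqref{eq:schur}, $\|\Theta_0\psi\|^2=O(\ell^{-1/2})$.

In $\Theta_\pm$, replace $k_x$ by its truncation of radius $\sqrt\ell$. Then $\Theta_-$ and $\Theta_+$ are local and lie inside and outside $\Pi_n$, respectively. The change is smaller than any power of $1/\ell$, and all norms involved grow at most polynomially, so it does not affect the limits below. Set
\[
a=Q_--\Theta_-,\qquad b=\Theta_+-Q_+.
\]
By~\eqref{eq:QT}, $\|(a-b)\psi\|\to0$ as $\ell\to\infty$. Define primed operators in the same way from a second function $g$.

The charges $Q_-$ and $Q_-'$ commute. In a commutator with $\Theta_-'$ we may replace $Q_-$ by $Q$, and then by $\Theta$ inside the expectation, using~\eqref{eq:QT}. The same applies to $Q_-'$. Thus
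\[
\av{[a,a']}=-\av{[\Theta,\Theta_-']}-\av{[\Theta_-,\Theta']}+\av{[\Theta_-,\Theta_-']}.
\]
The coefficient of $\tau_u(k_x)$ in $\Theta$ is $\ell^{-1}x\cdot\nabla f(u/\ell)+O(\ell^{-2})$. The kernel $\av{[\tau_u(k_x),\tau_{u'}(k_{x'})]}$ decays faster than any power of $|u-u'|$. Each of the three expectations is therefore, up to $O(\ell^{-1/2})$, a Riemann sum for
\[
\sum_{\mu,\nu}\omega_{\mu\nu}\int_{x_2<0}\partial_\mu f\,\partial_\nu g\dd x=i\sigma_{\rm H}\,\mathcal{J},\qquad\mathcal{J}=\int_{x_2<0}(\partial_1f\,\partial_2g-\partial_2f\,\partial_1g)\dd x.
\]
It follows that $i\av{[a,a']}\to\sigma_{\rm H}\mathcal{J}$. Letting $V\uparrow\Pi_n$ in lemma~\ref{l4} at fixed $\ell$, and then $\ell\to\infty$, we obtain
\begin{equation}
\Gamma_n(ab')\longrightarrow-\sigma_{\rm H}\mathcal{J}.
\end{equation}
Integration by parts gives $\mathcal{J}=-\int f(x_1,0)\,\partial_1g(x_1,0)\dd x_1$, which is nonzero for suitable $f,g$. For large $\ell$, the local Hermitian operator $y=ab'$ then has $\Gamma_n(y)\neq0$. This proves proposition~\ref{p3}.

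\subsection{Single-copy entanglement conversion}\label{sec:op}
It remains to prove corollary~\ref{c}. We use two standard facts~\cite{Nielsen}. LOCC cannot increase Schmidt rank, and a pure state can be converted exactly into any pure state whose Schmidt weights majorize its own. Put $\Psi(s)=\Pr(\mathsf{K}_A\leq s)$. At most $e^s$ eigenvalues satisfy $-\ln\lambda_i\leq s$.

The best squared fidelity with $\psi$ obtainable from a maximally entangled state of rank $\chi$ is the sum of the $\chi$ largest $\lambda_i$. This sum is at least $\Psi(\ln\chi)$ and at most $\Psi(s)+\chi e^{-s}$ for every $s$. Taking $s=\ln\chi+N^{1/4}$ and applying propositions~\ref{p1} and~\ref{p2} gives~\eqref{eq:cost}.

For distillation, measure on $A$ whether $K_A>s$. This succeeds with probability $1-\Psi(s)$ and leaves Schmidt weights of at most $e^{-s}/(1-\Psi(s))$. The resulting state can be converted into a maximally entangled state of rank $\max(1,\lfloor(1-\Psi(s))e^s\rfloor)$. Thus
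\[
E^\delta_{\rm dist}\geq s+\ln\frac{1-\delta}{2}\qquad\text{whenever }\Psi(s)\leq\delta.
\]
Conversely, the squared fidelity of any protocol with a target of rank $\chi$ has the form $\av{\psi|T|\psi}$ with $0\leq T\leq1$. On unit vectors of Schmidt rank at most $e^s$, the expectation of $T$ is at most $e^s/\chi$. Splitting $\psi$ at $K_A=s$ gives
\[
\av{\psi|T|\psi}^{1/2}\leq(e^s/\chi)^{1/2}+(1-\Psi(s))^{1/2}.
\]
Take $s=\ln\chi-N^{1/4}$ here. The two bounds and propositions~\ref{p1} and~\ref{p2} give~\eqref{eq:dist}, which proves corollary~\ref{c}.

\section{Conclusion and outlook}\label{sec:con}
For translation-invariant gapped ground states with finite-range interactions, and for convex polytopes with rational normals, we have shown that the capacity of entanglement has a limit per unit area. This limit is the variance of an asymptotically Gaussian entanglement spectrum, and it governs the second-order terms of single-copy entanglement conversion. In two dimensions it cannot vanish when the Hall conductance is nonzero.

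Lemma~\ref{l2} rests on monotonicity and gives no rate of convergence. It also requires the subsystem to lie on one side of each facet, so the proof does not cover nonconvex regions, curved boundaries, or cuts that wind around a torus. These cases are natural next problems, as is the average capacity of disordered ground states. It would also be interesting to know whether a nonzero chiral central charge forces $c(n)>0$ without charge conservation, which is the situation of the model studied in~\cite{YQ}.

\appendix
\section{List of locality estimates}\label{sec:app}
The facts below are standard consequences of the finite range and the gap.

\emph{Exponential clustering}~\cite{HK,NS}. There are constants $c_0,\xi_0>0$ such that, for $x\in\cA_V$ and $y\in\cA_W$,
\begin{equation}\label{eq:clus}
|\av{xy}-\av{x}\av{y}|\leq c_0|V||W|\,\|x\|\|y\|\,e^{-\mathrm{dist}(V,W)/\xi_0}.
\end{equation}

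\emph{Almost local operators.} A Hermitian operator $y$ is almost local if it has Hermitian truncations $y_r$, supported within distance $r$ of the origin, such that $\|y-y_r\|$ decays faster than any power of $r$. For two such operators, truncating at radius $|u|/3$ and using~\eqref{eq:clus} shows that $\av{\bar y\,\tau_u(\bar y')}$ decays faster than any power of $|u|$. For real coefficients $\alpha_u$, it follows that
\begin{equation}\label{eq:schur}
\Var\Big(\sum_u\alpha_u\tau_u(y)\Big)\leq\beta(y)\sum_u\alpha_u^2,\qquad\beta(y)=\sum_{u\in\ZZ^D}|\av{\bar y\,\tau_u(\bar y)}|<\infty.
\end{equation}
The operators $y-y_r$ are almost local uniformly in $r$ and tend to zero in norm. By dominated convergence,
\begin{equation}\label{eq:trunc}
\lim_{r\to\infty}\beta(y-y_r)=0.
\end{equation}

\emph{Spectral filters}~\cite{HW,BMNS}. For $\nu=0,1$ there is a real-linear map $I_\nu$, commuting with translations, that sends local Hermitian operators to almost local ones and satisfies
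\begin{equation}\label{eq:filter}
I_0(x)\psi=-i\bar x\psi,\qquad I_1(x)\psi=-iGx\psi.
\end{equation}
To construct it, take a smooth odd real function $s(E)$ equal to $E^{-\nu-2}$ for $E\geq\gamma$. Then $-is(E)=\int w(t)e^{itE}\dd t$ for a bounded real function $w$ that decays faster than any power. Set
\[
I_\nu(x)=\int w(t)\,e^{it\hat H}[H,[H,x]]\,e^{-it\hat H}\dd t.
\]
Then $I_\nu(x)\psi=-is(\hat H)\hat H^2x\psi$, which is~\eqref{eq:filter} by the gap condition. By the Lieb-Robinson bound~\cite{LR,BMNS}, the evolved operator in the integrand is approximated within radius $r$ up to an error $O(e^{-\kappa(r-v|t|)})$ for some $\kappa,v>0$. Splitting the integral at $|t|=r/2v$ proves almost locality.

\end{document}
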